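\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\SetKwFunction{pricer}{Market}
\SetKwFunction{chooser}{Chooser}
\SetKwProg{Fn}{}{:}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NSW}{\mathrm{NSW}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Truthful Fair Division of Additive Goods\\ with Interdependent SOS Values}
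\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide goods, without payments, among $n$ agents whose values depend on each other's private signals. The fair equilibria known for this model ask the agents to guess the signals of the others. We give a randomized mechanism, with disposal, in which each agent reports only her own signal and truth-telling is an ex-post equilibrium in expectation. It applies to valuations that are additive over goods and submodular over signals (SOS), with arbitrary signal spaces and entitlements. For any $\varepsilon\in(0,1]$, its lottery gives every agent a $1-\varepsilon$ fraction of her proportional share and is $O(\varepsilon^{-1}\log^2 n)$-proportionally fair with respect to the true signals. In particular, it approximates the optimal Nash social welfare within this factor, for any number of goods. To our knowledge, nothing better than the trivial factor $n$ was known. The prices come from a virtual market that pays each agent a royalty on the spending that her signal generates. We also show that the factor $n$ cannot be improved without SOS, without disposal, or under exact proportionality, and that a loss of $\Omega(\min\{1/\varepsilon,n\})$ is unavoidable.
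\end{abstract}

\section{Introduction}\label{sec:intro}

The oldest requirement in fair division is that each agent receive her \emph{proportional share} of the total value \citep{Steinhaus49}. When lotteries are allowed, this is easy to meet in expectation, by splitting every good equally. The equal split, however, makes no use of differences in taste. If each of $n$ agents wants a different good, every one of them could be $n$ times better off. The standard solution that is both fair and efficient is the competitive equilibrium in which incomes equal entitlements \citep{Varian74}. For additive valuations it maximizes the Nash social welfare \citep{EG59}, and it is also known as the \emph{proportionally fair} allocation \citep{Kelly97}.

Strategic behavior makes this solution hard to reach. With indivisible goods and no payments, deterministic truthful mechanisms that allocate everything have very poor fairness guarantees, already for two additive agents \citep{ABCM17}. Lotteries help. The Partial Allocation mechanism of Cole, Gkatzelis, and Goel \citep{CGG13} withholds part of the goods, is truthful, and gives every agent a $1/e$ fraction of her proportionally fair value. More recent mechanisms are truthful in expectation and give envy-based or share-based guarantees in every realization \citep{BT24,BFM26,MTW26}. All of these results assume that each agent knows her own valuation.

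In the \emph{interdependent value} (IDV) model of Wilson \citep{Wilson69} and Milgrom and Weber \citep{MW82}, an agent knows only a private signal, and her values depend on everybody's signals. One partner in a firm may know the state of its machines, and another the prospects of its contracts. When the firm is divided, a lie by either of them changes what the other appears to want. Birmpas, Ezra, Leonardi, and Russo \citep{BELR23} brought this model to fair division. They designed deterministic mechanisms that have an equilibrium which is fair with respect to the true signals. In that equilibrium, every agent correctly \emph{guesses} the signals of the others. They showed that deterministic mechanisms cannot in general do without such extra bids, and they asked for fair equilibria of a simpler form and for further efficiency guarantees. Our goal is to approach the competitive outcome for the true signals when each agent reports only what she knows.

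\subsection{Our Contributions}

We consider valuations that are additive over goods and \emph{submodular over signals} (SOS), the standard diminishing-returns condition in interdependent auctions \citep{EFFGK19}. Signals may have any dimension. We assume no prior, no single-crossing and no separability, and the valuation functions themselves may be private. Unlike \citep{BELR23}, we allow lotteries and disposal. Our main result is the following.

\begin{quote}
\emph{For additive SOS valuations, arbitrary entitlements and any $\varepsilon\in(0,1]$, there is a mechanism without payments that is ex-post truthful in expectation, and whose lottery is $(1-\varepsilon)$-proportional and $O(\varepsilon^{-1}\log^2 n)$-proportionally fair with respect to the true signals.}
\end{quote}

A natural route to truthfulness is to delete agent $k$ and her signal, compute market prices for what remains, and let $k$ choose at these prices. The difficulty is that different agents then see different markets, and their choices can collide.

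\begin{example}\label{example}
There are $D\geq2$ experts, each with a binary signal and with $D$ clients of her own, so $n=D+D^2$. Every agent has budget $1$, and the goods are $h,g_1,\dots,g_D$. The clients of expert $k$ value only $g_k$, at $s_k$. Expert $k$ values $h$ at $1$, each $g_j$ with $j\neq k$ at $D$, and $g_k$ at $0$. Let all signals be $1$.

Delete expert $k$ and set her signal to $0$. Her clients leave the market, and the remaining experts spend their money on $g_k$ and $h$. The price of $h$ is then $(D-1)/(D+1)<1$, and each $g_j$ with $j\ne k$ costs $D$. At these prices $h$ is the best buy for expert $k$, and she can afford all of it. This holds for every $k$, so $h$ is demanded $D=\Theta(\sqrt n)$ times.
\end{example}

In the example, an expert's signal moves much more money than her budget does. We remove this imbalance with \emph{royalties}. In the virtual market that sets the prices, a small fraction of all spending is added to the budgets of the agents whose signals made the purchases valuable. An agent's own royalty never enters her real budget, since that would reward lying. It only makes the \emph{other} agents leave room for her. Royalties depend on spending and spending depends on royalties, so the main technical task is to show that this feedback is stable. The paper is organized as follows.

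\begin{itemize}[leftmargin=4mm]
\item In Section~\ref{sec:market}, we define a smoothed Fisher market and prove that it is stable in Hellinger distance. We deduce that the market with royalties has a unique equilibrium, and that the effect of deleting an agent together with her signal is bounded in terms of her virtual budget.
\item In Section~\ref{sec:sos}, we give the mechanism and prove the main result (Theorem~\ref{thm:main}). Its guarantees also hold, up to one good, in every realized allocation.
\item In Section~\ref{sec:imp}, we show that the factor $n$ of the equal split is optimal for Nash social welfare if we drop SOS, forbid disposal, or insist on exact proportionality. For $\varepsilon\ge 1/n$, our trade-off between proportionality and efficiency is optimal up to the factor $O(\log^2 n)$. We also show that the agent-by-agent guarantee of \citep{CGG13} does not extend to SOS valuations.
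\end{itemize}

\subsection{Further Related Work on Interdependent Values}\label{sec:related}

With multi-dimensional signals, exact efficiency is in general not implementable even with payments \citep{JM01}, and for generic valuations only constant deterministic rules are ex-post implementable \citep{JMMZ06}. This motivates approximation. Eden, Feldman, Fiat, Goldner, and Karlin \citep{EFFGK19} gave a $4$-approximation to welfare for combinatorial auctions with separable SOS valuations. Feldman \citep{Feldman26} showed that $3$ is the optimal universally truthful factor for a single item with SOS valuations. For a single item and private SOS valuation functions, Eden, Goldner, and Zheng \citep{EGZ22} obtained $O(\log^2 n)$, which was later improved to a constant \citep{EFGMM23,EFMM24}. All these mechanisms charge money. With money, additive goods can be sold one at a time. Without it, they are coupled through the budgets, which is what causes the collision in Example~\ref{example}.

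We borrow three ideas. Evaluating an agent's rivals with her signal set to zero comes from \citep{EGZ22,EFGMM23,EFMM24}. Replacing a payment by a scaling of the agent's bundle comes from \citep{CGG13}. Our market is the program of Eisenberg and Gale \citep{EG59} with a modified supply constraint. The royalties and the stability analysis are, as far as we know, new.

\section{Model}\label{sec:model}

There is a set $M$ of $m$ indivisible goods and a set $N=[n]$ of $n\ge2$ agents. Agent $i$ has a public entitlement $\alpha_i>0$, where $\sum_i\alpha_i=1$. She also has a private signal $s_i$ from an arbitrary set $S_i$, which contains a distinguished \emph{null} signal $0_i$. At a signal vector $s\in S=\prod_i S_i$, her value for good $g$ is $v_{ig}(s)\ge0$, and her value for a bundle $A$ is $v_i(s,A)=\sum_{g\in A}v_{ig}(s)$. We write $v_i(s)=(v_{ig}(s))_{g\in M}$. For $T\subseteq N$, the vector $s_T$ keeps the signals of $T$ and replaces all others by null signals.

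\begin{definition}[SOS]\label{def:sos}
An instance is \emph{submodular over signals} if, for all $s$, $i$ and $g$, the set function $U\mapsto v_{ig}(s_{U\cup\{i\}})$ on subsets of $N\setminus\{i\}$ is nondecreasing and submodular.
\end{definition}

The usual definition \citep{EFFGK19} implies this one, with $0_i$ the lowest signal. Examples are nonnegative weighted sums of the agents' estimates of a good, nondecreasing concave functions of such sums, and the maximum estimate.

\begin{remark}
Definition~\ref{def:sos} does not restrict how $v_i$ depends on $s_i$. It therefore includes all independent private values. It also includes private SOS valuation functions, because $s_i$ may encode the function that agent $i$ uses.
\end{remark}

\paragraph{Fairness Notions.}
A lottery over partial allocations has marginal probabilities $\pi$ in
\[
\cF=\Big\{\pi\in\R_{\ge0}^{N\times M}:\ \sum\nolimits_i\pi_{ig}\le1\text{ for all }g\Big\},
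\]
and the expected value of agent $i$ is $v_i(s)\cdot\pi_i$. The Nash social welfare is $\NSW(s,\pi)=\prod_i(v_i(s)\cdot\pi_i)^{\alpha_i}$.

\begin{definition}[Proportionality and Proportional Fairness]
With respect to $s$, a lottery with marginals $\pi$ is \emph{$\gamma$-PROP} if $v_i(s)\cdot\pi_i\ge\gamma\,\alpha_i\,v_i(s,M)$ for all $i$. It is \emph{$\rho$-proportionally fair} ($\rho$-PF) if every agent with $v_i(s)\neq0$ has positive expected value and
\[
\sum_{i:\,v_i(s)\ne0}\alpha_i\,\frac{v_i(s)\cdot\pi^*_i}{v_i(s)\cdot\pi_i}\le\rho\qquad\text{for all }\pi^*\in\cF.
\]
\end{definition}

The case $\rho=1$ is the notion of Kelly \citep{Kelly97}, and the relaxation has been studied in voting \citep{EKPS22}. The equal split is $n$-PF. The following standard consequences explain why we use this notion.

\begin{observation}\label{obs:pf}
Let $\pi$ be $\rho$-PF with respect to $s$. Then $\NSW(s,\pi)\ge\NSW(s,\pi^*)/\rho$ for all $\pi^*\in\cF$. Moreover, no coalition $C$ can divide a $\sum_{i\in C}\alpha_i$ fraction of every good so that each member obtains more than $\rho$ times her value under $\pi$.
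\end{observation}

The first claim is the weighted AM--GM inequality. For the second, divide the coalition's allocation by $\sum_{i\in C}\alpha_i$ and use the result as $\pi^*$. Taking $C=N$ gives approximate Pareto optimality.

\paragraph{Allocation Mechanisms.}
A mechanism maps each reported signal vector $r\in S$ to a lottery over partial allocations, with marginals $\pi(r)\in\cF$. It uses no payments and no additional bids.

\begin{definition}[Truthfulness]
A mechanism is \emph{truthful} (ex-post, in expectation) if, for all $s\in S$, $i\in N$ and $r_i\in S_i$,
\[
v_i(s)\cdot\pi_i(s)\ \ge\ v_i(s)\cdot\pi_i(r_i,s_{-i}).
\]
\end{definition}

Equivalently, at every $s$ the honest reports form a pure Nash equilibrium in the sense of \citep{BELR23}, with expected values and with no guesses.

\paragraph{Notation.}
We write $a_+=\max\{a,0\}$. For nonnegative arrays $a,a'$ on the same index set, the Hellinger distance is $H(a,a')=\big(\sum_t(\sqrt{a_t}-\sqrt{a'_t})^2\big)^{1/2}$. It is a metric, and $H(a,a')^2\le\|a-a'\|_1$. Throughout, we fix
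\[
q=\lceil\log_2 n\rceil,\qquad \eta=\frac1{100q},\qquad K=40000\,q,\qquad Z=18K(q+2).
\]

\section{Markets with Royalties}\label{sec:market}

This section builds the virtual market from which the mechanism takes its prices. The market is only an accounting device. It has roughly $K$ copies of each good, and each agent buys less than one copy.

\subsection{The Smoothed Market}

For $x,x'\in[0,1)$, define
\[
\varphi(x)=\frac{x^{1/q}}{(1-\sqrt x)^2},\qquad c(x)=\int_0^x\varphi(t)\,dt,\qquad J(x,x')=\big(\varphi(x)-\varphi(x')\big)(x-x').
\]
The function $\varphi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$, so $c$ is convex and $J\ge0$. Since $c(x)\to\infty$ as $x\to1$, we put $c(1)=\infty$, with the convention $0\cdot\infty=0$.

The \emph{demand} at bid $\beta\ge0$ and price $p>0$ is $X(\beta,p)=\varphi^{-1}(\beta/p)$. We also set $X(0,0)=0$ and $X(\beta,0)=1$ for $\beta>0$. In all cases $X(\beta,p)$ maximizes $\beta x-p\,c(x)$ over $x\in[0,1]$. It is nondecreasing in $\beta$ and nonincreasing in $p$. The numerator of $\varphi$ limits how sharply small demands react to bids, and the denominator does the same for large demands. The next lemma collects what we need.

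\begin{lemma}\label{lem:tariff}
Let $x,x'\in[0,1)$, let $\beta,p,p'\ge0$, and let $\theta\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item $c(x)\le x\varphi(x)$ and $x\le4c(x)+1/n$.
\item $\sqrt{\beta X(\beta,p)}\le\sqrt{\beta X(\beta,p')}+(\sqrt{p'}-\sqrt p)_+$.
\item $X(\theta\beta,p)\ge\theta^qX(\beta,p)$ and $\sqrt{X(\theta^2\beta,p)}\ge\sqrt{X(\beta,p)}-(1-\theta)$.
\item $\max\{\varphi(x),\varphi(x')\}\,(\sqrt x-\sqrt{x'})^2\le q\,J(x,x')$.
\item If $p'\ge p$, $\beta=p\varphi(x)$ and $\beta'=p'\varphi(x')$, then
\[
c(x')(\sqrt{p'}-\sqrt p)^2\le4x'(\sqrt{\beta'}-\sqrt\beta)_+^2+2p\,J(x,x').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound holds because $\varphi$ is increasing. For the second, $\varphi(t)\ge t^{1/q}$ gives $c(x)\ge x^{1+1/q}/2$, and $x^{1/q}\ge1/2$ whenever $x\ge1/n$.

(b) Assume $\beta>0$. The number $\sigma=\sqrt{X(\beta,p)}\in(0,1]$ solves $\sigma^{-1/q}(1-\sigma)=\sqrt{p/\beta}$. The left side has derivative at most $-1$ in $\sigma$. Hence $\sqrt\beta\,\sigma$ is a nonincreasing $1$-Lipschitz function of $\sqrt p$.

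(c) Both claims are immediate for $p=0$, so let $p>0$ and $x=\sigma^2=X(\beta,p)$. The first follows from $\varphi(\theta^qx)\le\theta\varphi(x)$. For the second, we may assume that $\tau=\sigma-(1-\theta)$ is positive. Then $\theta(1-\tau)-(1-\sigma)=(1-\theta)\tau\ge0$. Together with $\tau\le\sigma$, this gives $\varphi(\tau^2)\le\theta^2\varphi(\sigma^2)$.

(d) Assume $x>x'$. Then $\varphi(x')/\varphi(x)\le(x'/x)^{1/q}\le1-(1-x'/x)/q$. Therefore
\[
qJ(x,x')\ge\varphi(x)(x-x')^2/x\ge\varphi(x)(\sqrt x-\sqrt{x'})^2.
\]

(e) Write $\sigma=\sqrt x$, $\tau=\sqrt{x'}$, $z=\varphi(x)$ and $z'=\varphi(x')$. We have
\[
c(x')\le(x')^{1/q}\int_0^\tau\frac{2t\,dt}{(1-t)^2}\le(x')^{1/q}\,\frac{2\tau^2}{1-\tau}=2z'x'(1-\tau).
\]
Also $0\le\sqrt{z'}(\sqrt{p'}-\sqrt p)=(\sqrt{\beta'}-\sqrt\beta)+\sqrt p(\sqrt z-\sqrt{z'})$. Thus
\[
c(x')(\sqrt{p'}-\sqrt p)^2\le4x'(\sqrt{\beta'}-\sqrt\beta)_+^2+4p\,x'(1-\tau)(\sqrt z-\sqrt{z'})_+^2 .
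\]
The last term vanishes unless $x>x'$. In that case $\sqrt{z'/z}\ge\frac{\tau(1-\sigma)}{\sigma(1-\tau)}$, so
\[
(\sqrt z-\sqrt{z'})^2\le(z-z')\big(1-\sqrt{z'/z}\big)\le(z-z')\,\frac{\sigma-\tau}{\sigma(1-\tau)}.
\]
Since $x'(\sigma-\tau)/\sigma\le\tau(\sigma-\tau)\le(x-x')/2$, the last term is at most $2pJ(x,x')$.
\end{proof}

\begin{definition}[Smoothed Market]
Let $u\in\R_{\ge0}^{N\times M}$ be values and $B\in\R_{>0}^N$ be budgets. Agent $i$ is \emph{active} if $u_i\ne0$. The \emph{market} $(u,B)$ is the program
\[
\max\ \sum_{i\text{ active}}B_i\ln(u_i\cdot x_i)\qquad\text{subject to}\qquad\sum_ic(x_{ig})\le K\quad\text{for all }g,
\]
over $x\in[0,1)^{N\times M}$ with $x_{ig}=0$ whenever $u_{ig}=0$. At an optimum $x$, the \emph{multiplier} of agent $i$ is $\lambda_i=B_i/(u_i\cdot x_i)$ if she is active, and $0$ otherwise. Her \emph{bids} are $\beta_{ig}=\lambda_iu_{ig}$, and her \emph{spending} is $b_{ig}=\beta_{ig}x_{ig}$.
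\end{definition}

Note that $\sum_gb_{ig}=B_i$ for every active agent.

\begin{lemma}\label{lem:kkt}
The optimum is unique, and there are unique prices $p\in\R^M_{\ge0}$ such that, for all $i$ and $g$,
\begin{equation}\label{eq:kkt}
\beta_{ig}=p_g\varphi(x_{ig})\qquad\text{and}\qquad p_g\sum_jc(x_{jg})=p_gK.
\end{equation}
Moreover, $x_{ig}=X(\beta_{ig},p_g)$ and $\sum_g\max_i\beta_{ig}\le4\sum_iB_i$.
\end{lemma}

\begin{proof}
The feasible set is compact and convex, and it has a strictly feasible point with finite objective. So an optimum exists and satisfies the KKT conditions. These give $p\ge0$ satisfying the second equation, and $\beta_{ig}\le p_g\varphi(x_{ig})$ with equality if $x_{ig}>0$. If $u_{ig}>0$, then $\beta_{ig}>0$, which forces $x_{ig}>0$ and $p_g>0$. If $u_{ig}=0$, both sides vanish. This proves \eqref{eq:kkt} and $x_{ig}=X(\beta_{ig},p_g)$.

By strict concavity of the logarithm, the numbers $u_i\cdot x_i$ are the same at all optima, and hence so are the bids. A good with no positive bid has price $0$. For any other good, $p_g$ is the unique solution of $\sum_ic(X(\beta_{ig},p_g))=K$. So $p$ and $x$ are unique.

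Finally, Lemma~\ref{lem:tariff}(a) gives $p_g\le Kp_g\le\sum_jb_{jg}$. If $x_{ig}\le1/4$ then $\beta_{ig}\le4p_g$, and otherwise $\beta_{ig}\le4b_{ig}$. In both cases $\beta_{ig}\le4\sum_jb_{jg}$, and we sum over $g$.
\end{proof}

\subsection{Stability}

We now bound how far the market moves when values drop and budgets change. The bounds do not depend on the number of goods or on the range of the values.

\begin{lemma}\label{lem:stability}
Consider markets $(u,B)$ and $(u',B')$ with $u'\le u$, and mark the quantities of the second with primes. Let $I$ be the set of agents active in the second market, and put
\[
E=\sum_{i,g}\lambda_i(u_{ig}-u'_{ig})x_{ig},\qquad\delta=\sqrt E+H(B,B'),\qquad\theta_i=\sqrt{\lambda'_i/\lambda_i}\quad(i\in I).
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item $H(b,b')\le5\sqrt q\,\delta$;
\item $\sum_g(\sqrt{p'_g}-\sqrt{p_g})_+^2\le16\delta^2/K$;
\item $\sum_{i\in I}B_i(1-\theta_i)_+^2\le8\delta^2$.
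\end{enumerate}
\end{lemma}

\begin{proof}
Agents in $I$ are active in both markets. For $i\in I$, let $\widetilde B_i=\lambda_i\,u'_i\cdot x_i\le B_i$. Then
\begin{equation}\label{eq:tilde}
\sum_{i,g}b_{ig}=E+\sum_{i\in I}\widetilde B_i\qquad\text{and}\qquad\sum_{i\in I}\Big(\sqrt{B_i}-\sqrt{\widetilde B_i}\Big)^2\le\sum_{i\in I}(B_i-\widetilde B_i)\le E .
\end{equation}

\emph{Comparing the two optima.} For $t,t'\in[0,1)$, let $G(t',t)=c(t')-c(t)-\varphi(t)(t'-t)$. It is nonnegative by convexity, and $G(t',t)+G(t,t')=J(t,t')$. By \eqref{eq:kkt} and the feasibility of $x'$, for every good $g$,
\[
\sum_i\beta_{ig}(x_{ig}-x'_{ig})=p_g\sum_i\big(G(x'_{ig},x_{ig})+c(x_{ig})-c(x'_{ig})\big)\ge p_g\sum_iG(x'_{ig},x_{ig}).
\]
The same inequality holds with the two markets exchanged. Adding the two and summing over $g$ gives
\[
\Delta:=\sum_{i,g}\min\{p_g,p'_g\}\,J(x_{ig},x'_{ig})\le\sum_{i,g}(\beta_{ig}-\beta'_{ig})(x_{ig}-x'_{ig}).
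\]
For $i\in I$ we have $\beta_i\cdot x'_i\ge\lambda_i\,u'_i\cdot x'_i=B'_i/\theta_i^2$ and $\beta'_i\cdot x_i=\theta_i^2\widetilde B_i$. For $i\notin I$ we have $\beta'_i=x'_i=0$. With \eqref{eq:tilde}, this yields
\[
\Delta\le E+\sum_{i\in I}\Big(\widetilde B_i+B'_i-B'_i/\theta_i^2-\theta_i^2\widetilde B_i\Big)=E+\sum_{i\in I}(d_i^2-e_i^2),
\]
where $d_i=\sqrt{B'_i}-\sqrt{\widetilde B_i}$ and $e_i=\sqrt{B'_i}/\theta_i-\theta_i\sqrt{\widetilde B_i}$. By \eqref{eq:tilde} and the triangle inequality, $\sum_id_i^2\le\delta^2$. Since also $E\le\delta^2$,
\begin{equation}\label{eq:energy}
\Delta+\sum_{i\in I}e_i^2\le2\delta^2 .
\end{equation}

\emph{Multipliers.} Let $\mu_i=\max\{|d_i|,|e_i|\}$, so that $\sum_i\mu_i^2\le3\delta^2$. Direct substitution shows that
\[
\sqrt{\widetilde B_i}\,(1-\theta_i)=\frac{\theta_ie_i-d_i}{1+\theta_i}\qquad\text{and}\qquad\sqrt{B'_i}\,\Big(\frac1{\theta_i}-1\Big)=\frac{e_i-\theta_id_i}{1+\theta_i}.
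\]
Both are at most $\mu_i$ in absolute value. Hence $\sqrt{B_i}(1-\theta_i)_+\le\sqrt{B_i}-\sqrt{\widetilde B_i}+\mu_i$. Part (iii) follows from \eqref{eq:tilde}, as $(1+\sqrt3)^2\le8$.

\emph{Bids.} For $i\in I$ we have $\beta_{ig}\ge\beta'_{ig}/\theta_i^2$, so
\[
Q_+:=\sum_{i,g}x'_{ig}\Big(\sqrt{\beta'_{ig}}-\sqrt{\beta_{ig}}\Big)_+^2\le\sum_{i\in I}B'_i(1-1/\theta_i)_+^2\le3\delta^2 .
\]
To bound the decreases, we pass through $\widetilde\beta_{ig}=\lambda_iu'_{ig}\le\beta_{ig}$. We have
\[
\sum_{i,g}x_{ig}\Big(\sqrt{\beta_{ig}}-\sqrt{\widetilde\beta_{ig}}\Big)^2\le E,\qquad\sum_{i,g}x_{ig}\Big(\sqrt{\widetilde\beta_{ig}}-\sqrt{\beta'_{ig}}\Big)^2=\sum_{i\in I}\widetilde B_i(1-\theta_i)^2\le3\delta^2 .
\]
By the triangle inequality, $Q_-:=\sum_{i,g}x_{ig}\big(\sqrt{\beta_{ig}}-\sqrt{\beta'_{ig}}\big)_+^2\le8\delta^2$.

\emph{Spending.} Fix $i,g$ and drop the subscripts. Considering the cases $\beta\ge\beta'$ and $\beta<\beta'$ separately,
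\[
\big|\sqrt{\beta x}-\sqrt{\beta'x'}\big|\le\sqrt x\,(\sqrt\beta-\sqrt{\beta'})_++\sqrt{x'}(\sqrt{\beta'}-\sqrt\beta)_++\sqrt{\min\{\beta,\beta'\}}\,\big|\sqrt x-\sqrt{x'}\big| .
\]
At most one of the first two terms is nonzero. By \eqref{eq:kkt}, $\min\{\beta,\beta'\}\le\min\{p,p'\}\max\{\varphi(x),\varphi(x')\}$. So by Lemma~\ref{lem:tariff}(d), the squares of the third terms sum to at most $q\Delta$. Using \eqref{eq:energy}, we obtain (i):
\[
H(b,b')\le\sqrt{Q_++Q_-}+\sqrt{q\Delta}\le(\sqrt{11}+\sqrt{2q})\,\delta\le5\sqrt q\,\delta .
\]

\emph{Prices.} If $p'_g>p_g$, then $\sum_ic(x'_{ig})=K$. Summing Lemma~\ref{lem:tariff}(e) over these goods and all agents gives $K\sum_g(\sqrt{p'_g}-\sqrt{p_g})_+^2\le4Q_++2\Delta\le16\delta^2$, which is (ii).
\end{proof}

\subsection{Royalties}

Fix an SOS instance and a signal vector $s$. For $T\subseteq N$, let $u^T_{ig}=v_{ig}(s_T)$ if $i\in T$, and $u^T_{ig}=0$ otherwise.

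We attribute each value to the signals that produce it, using marginal contributions in a fixed order, as in cooperative game theory \citep{Shapley71}. Suppose that $u^T_{ig}>0$. Let $f(U)=v_{ig}(s_{U\cup\{i\}})$, and let $P_j=\{t\in T\setminus\{i\}:t<j\}$. Define the probability vector $w^T_{ig}\in\R^N_{\geq0}$ by
\[
w^T_{igi}=\frac{f(\emptyset)}{u^T_{ig}},\qquad w^T_{igj}=\frac{f(P_j\cup\{j\})-f(P_j)}{u^T_{ig}}\quad(j\in T\setminus\{i\}),\qquad w^T_{igj}=0\quad(j\notin T).
\]
If $u^T_{ig}=0$, let $w^T_{ig}$ be the $i$th unit vector. The next lemma is our only use of submodularity.

\begin{lemma}\label{lem:attr}
If $k\ne i$ and $u^N_{ig}>0$, then
\[
u^{N\setminus\{k\}}_{ig}\ge(1-w^N_{igk})\,u^N_{ig}\qquad\text{and}\qquad\big\|w^N_{ig}-w^{N\setminus\{k\}}_{ig}\big\|_1\le2w^N_{igk}.
\]
\end{lemma}

\begin{proof}
The marginal contribution of $k$ to all other signals is at most her marginal contribution to her predecessors. This is the first claim. If $u^{N\setminus\{k\}}_{ig}=0$, it gives $w^N_{igk}=1$, and the second claim is trivial. Otherwise, deleting $k$ weakly raises every other numerator, by submodularity, and weakly lowers the denominator. So $k$ is the only coordinate that can decrease, and it decreases by $w^N_{igk}$.
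\end{proof}

\begin{definition}[Royalty Market]
A \emph{royalty market on $T$} is a market $(u^T,B)$ whose spending $b$ satisfies, for all $j\in N$,
\begin{equation}\label{eq:royalty}
B_j=\alpha_j+\frac1n+\eta R_j,\qquad\text{where}\qquad R_j=\sum_{i,g}b_{ig}\,w^T_{igj}.
\end{equation}
\end{definition}

We will compare royalties through the following inequality. Let $R$ and $R'$ be computed from spendings $b,b'$ and attributions $w,w'$. The number $\sqrt{R_j}$ is the Euclidean norm of $(\sqrt{b_{ig}w_{igj}})_{i,g}$. Writing $bw$ for the array $(b_{ig}w_{igj})_{i,g,j}$, we get $H(R,R')\le H(bw,b'w')\le H(bw,bw')+H(bw',b'w')$. Since each $w'_{ig}$ is a probability vector, it follows that
\begin{equation}\label{eq:process}
H(R,R')\le\Big(\sum_{i,g}b_{ig}\|w_{ig}-w'_{ig}\|_1\Big)^{1/2}+H(b,b').
\end{equation}
Adding a common nonnegative vector does not increase $H$. So the budgets that \eqref{eq:royalty} assigns to $R$ and $R'$ are within distance $\sqrt\eta\,H(R,R')$.

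\begin{lemma}\label{lem:exist}
For every $T\subseteq N$ there is exactly one royalty market on $T$. It depends on $s$ only through $s_T$, and its budgets satisfy $B_j\ge1/n$ and $\sum_jB_j<3$.
\end{lemma}

\begin{proof}
Let $\Gamma(B)$ be the right side of \eqref{eq:royalty}, evaluated at the spending of the market $(u^T,B)$. The set $\{B:B_j\ge\alpha_j+1/n\text{ for all }j\}$ is complete under $H$, and $\Gamma$ maps it to itself. By \eqref{eq:process} and Lemma~\ref{lem:stability}(i) with $E=0$,
\[
H(\Gamma(B),\Gamma(B'))\le5\sqrt{\eta q}\,H(B,B')=\tfrac12H(B,B').
\]
So $\Gamma$ has a unique fixed point. The map is determined by $u^T$ and $w^T$, and hence by $s_T$. Summing \eqref{eq:royalty} gives $\sum_jB_j\le2+\eta\sum_jB_j$, so $\sum_jB_j<3$.
\end{proof}

From now on, $B,R,w,\lambda,\beta,x,b,p$ refer to the royalty market on $N$. A superscript $-k$ refers to the royalty market on $N\setminus\{k\}$. Let $\theta_{ik}=\min\{1,(\lambda_i^{-k}/\lambda_i)^{1/2}\}$ if $i$ is active in the latter market, and $\theta_{ik}=1$ otherwise.

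\begin{lemma}\label{lem:loo}
For every agent $k$,
\[
\sum_g\Big(\sqrt{p^{-k}_g}-\sqrt{p_g}\Big)_+^2\le\frac{B_k}4\qquad\text{and}\qquad\sum_iB_i(1-\theta_{ik})^2\le\frac{KB_k}8 .
\]
\end{lemma}

\begin{proof}
By monotonicity $u^{N\setminus\{k\}}\le u^N$, so Lemma~\ref{lem:stability} applies to the two royalty markets. Let $F=B_k+R_k$. Since $\eta R_k\le B_k$, we have $F\le101qB_k$. Agent $k$ spends at most $B_k$. Applying Lemma~\ref{lem:attr} to the spending of the other agents gives
\[
E\le F\qquad\text{and}\qquad\sum_{i,g}b_{ig}\|w_{ig}-w^{-k}_{ig}\|_1\le2F.
\]
By \eqref{eq:process} and Lemma~\ref{lem:stability}(i),
\[
\delta=\sqrt E+H(B,B^{-k})\le\sqrt F+\sqrt\eta\,\big(\sqrt{2F}+5\sqrt q\,\delta\big)=(1+\sqrt{2\eta})\sqrt F+\delta/2 .
\]
As $\eta\le1/100$, this gives $\delta^2\le6F\le606\,qB_k\le KB_k/64$. The two claims now follow from parts (ii) and (iii) of Lemma~\ref{lem:stability}.
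\end{proof}

\section{The Case of SOS Valuations}\label{sec:sos}

We now turn the royalty markets into a mechanism. As in the Price-\&-Choose mechanism of \citep{BELR23}, an agent chooses at prices that she cannot influence. Here every agent is a chooser, and her prices come from the royalty market of all the others.

\subsection{The Interdependent Value Market-\&-Choose Mechanism}

\begin{theorem}\label{thm:main}
For every additive SOS instance and every $\varepsilon\in(0,1]$, there is a randomized mechanism with disposal and without payments such that:
\begin{enumerate}[label=(\arabic*)]
\item The mechanism is truthful.
\item At every signal vector $s$, its lottery is $(1-\varepsilon)$-PROP and $\rho$-PF with respect to $s$, where $\rho=48eZ/\varepsilon=O(\varepsilon^{-1}\log^2n)$.
\item Every allocation $A$ in the support of the lottery satisfies the inequalities in (2) up to one good, that is, with $v_i(s)\cdot\pi_i$ replaced by $v_i(s,A_i)+\max_{g\notin A_i}v_{ig}(s)$.
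\end{enumerate}
\end{theorem}

A maximum over the empty set is $0$. For part (3) we use a rounding theorem of Aziz, Freeman, Shah, and Vaish \citep{AFSV24}, which builds on \citep{BCKM13}. It applies to partial allocations after the unallocated fractions are given to a dummy agent.

\begin{theorem}[\citep{AFSV24}]\label{thm:round}
For all additive valuations $v_1,\dots,v_n$ and every $\pi\in\cF$, there is a lottery over partial allocations with marginals $\pi$ such that every $A$ in its support satisfies $v_i(A_i)+\max_{g\notin A_i}v_{ig}\ge v_i\cdot\pi_i$ for all $i$.
\end{theorem}

In Mechanism~\ref{alg:main}, agent $k$ may ask for any $y\in[0,1]^M$, and her request is scaled down by
\begin{equation}\label{eq:scale}
f_k(y)=\exp\Big(-\frac4{\alpha_k}\sum_gp^{-k}_g\,c(y_g)\Big)\in[0,1].
\end{equation}
The mechanism makes the best request on her behalf.

\begin{algorithm}[ht]
\DontPrintSemicolon
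\SetAlgorithmName{Mechanism}{mechanism}{}
\caption{IDV Market-\&-Choose}\label{alg:main}
\KwData{Reported signals $r=(r_1,\dots,r_n)$ and a parameter $\varepsilon\in(0,1]$.}
\ForEach{agent $k\in N$}{
\Fn{\pricer}{
Let $p^{-k}$ be the prices of the royalty market on $N\setminus\{k\}$ for the signals $r$\;
}
\Fn{\chooser}{
\eIf{$v_k(r)=0$}{Set $y_k=0$\;}{
Let $\ell_k>0$ solve $\sum_g\ell_kv_{kg}(r)\,X\big(\ell_kv_{kg}(r),p_g^{-k}\big)=\alpha_k/4$\;
Set $y_{kg}=X\big(\ell_kv_{kg}(r),p_g^{-k}\big)$ for all $g\in M$\;
}
}
Set $\pi_k=(1-\varepsilon)\,\alpha_k\one+(\varepsilon/Z)\,f_k(y_k)\,y_k$\;
}
\KwResult{The lottery of Theorem~\ref{thm:round} for $\pi$ and the valuations $v_1(r),\dots,v_n(r)$.}
\end{algorithm}

The left side of the equation for $\ell_k$ is continuous and strictly increasing in $\ell_k$, from $0$ to $\infty$. So $\ell_k$ is well defined. That $\pi\in\cF$ is proved in Lemma~\ref{lem:feasible}. In the lemmas below, the reports are an arbitrary signal vector $s$.

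\begin{lemma}\label{lem:choice}
The vector $y_k$ maximizes $f_k(y)\,v_k(s)\cdot y$ over $y\in[0,1]^M$. If $v_k(s)\ne0$, the maximum is at least $\alpha_k/(4e\ell_k)$. Consequently, no agent gains by misreporting.
\end{lemma}

\begin{proof}
The claims are trivial if $v_k(s)=0$, so assume otherwise. Let
\[
a(y)=\frac4{\alpha_k}\,\ell_k\,v_k(s)\cdot y\qquad\text{and}\qquad C(y)=\frac4{\alpha_k}\sum_gp_g^{-k}c(y_g).
\]
By the definition of $X$, the vector $y_k$ maximizes $a(y)-C(y)$. By the choice of $\ell_k$, we have $a(y_k)=1$. Since $t\le e^{t-1}$ for all $t$,
\[
a(y)e^{-C(y)}\le e^{a(y)-1-C(y)}\le e^{-C(y_k)}=a(y_k)e^{-C(y_k)}.
\]
This proves optimality. By Lemma~\ref{lem:tariff}(a), $C(y_k)\le a(y_k)=1$, so $f_k(y_k)\ge1/e$. The lower bound follows, since $v_k(s)\cdot y_k=\alpha_k/(4\ell_k)$.

By Lemma~\ref{lem:exist}, the prices $p^{-k}$, and hence the function \eqref{eq:scale}, do not depend on the report of $k$. A misreport can therefore only replace $y_k$ by another vector in $[0,1]^M$.
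\end{proof}

The mechanism never computes the royalty market on $N$. We use that market in the analysis, as a common reference for the $n$ markets that the agents see.

\begin{lemma}\label{lem:mult}
If $v_k(s)\ne0$, then $\ell_k\le\lambda_k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tariff}(b), for every good $g$,
\[
\sqrt{b_{kg}}\le\sqrt{\beta_{kg}X(\beta_{kg},p_g^{-k})}+\Big(\sqrt{p_g^{-k}}-\sqrt{p_g}\Big)_+ .
\]
Take Euclidean norms over $g$. The left side has norm $\sqrt{B_k}$, and the last term has norm at most $\sqrt{B_k}/2$ by Lemma~\ref{lem:loo}. Hence $\sum_g\beta_{kg}X(\beta_{kg},p_g^{-k})\ge B_k/4\ge\alpha_k/4$. Since $\beta_{kg}=\lambda_kv_{kg}(s)$, the increasing function that defines $\ell_k$ has already reached $\alpha_k/4$ at $\lambda_k$.
\end{proof}

The next lemma rules out collisions like the one in Example~\ref{example}. Agents with comparable virtual budgets cannot hide much of each other's demand.

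\begin{lemma}\label{lem:feasible}
For every good $g$, we have $\sum_iy_{ig}\le Z$. Consequently, $\pi\in\cF$.
\end{lemma}

\begin{proof}
Let $\bar y_i=X(\beta_{ig},p_g^{-i})\le1$. By Lemma~\ref{lem:mult}, $y_{ig}\le\bar y_i$, and both vanish if $v_{ig}(s)=0$. All budgets lie in $[2^{-q},4)$. So the agents with $v_{ig}(s)>0$ split into at most $q+2$ classes, within each of which budgets differ by a factor of at most $2$. It suffices to prove that $\sum_{i\in C}\bar y_i\le18K$ for each class $C$.

This is clear if $|C|\le2q$. Otherwise, let $L$ consist of $2q$ agents $k\in C$ with the smallest prices $p_g^{-k}$. Fix $k\in L$ and $i\in C\setminus L$. By Lemma~\ref{lem:attr},
\[
\beta^{-k}_{ig}\ge\theta_{ik}^2\,(1-w_{igk})\,\beta_{ig}.
\]
This includes the case where $i$ is inactive once $k$ is deleted, because then $w_{igk}=1$. We apply both parts of Lemma~\ref{lem:tariff}(c), and then $p_g^{-k}\le p_g^{-i}$, to get
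\[
\sqrt{x^{-k}_{ig}}\ge\sqrt{X\big((1-w_{igk})\beta_{ig},\,p_g^{-k}\big)}-(1-\theta_{ik})\ge\sqrt{(1-w_{igk})^q\,\bar y_i}-(1-\theta_{ik}).
\]
By Bernoulli's inequality, it follows that
\[
(1-q\,w_{igk})\,\bar y_i\le2x^{-k}_{ig}+2(1-\theta_{ik})^2 .
\]
We sum this over $i\in C\setminus L$. Lemma~\ref{lem:tariff}(a) and the supply constraint give $\sum_ix^{-k}_{ig}\le4K+1$. Since $B_i\ge B_k/2$ on $C$, Lemma~\ref{lem:loo} gives $\sum_{i\in C\setminus L}(1-\theta_{ik})^2\le K/4$. Thus, for every $k\in L$,
\[
\sum_{i\in C\setminus L}(1-q\,w_{igk})\,\bar y_i\le8K+2+K/2 .
\]
Now average over $k\in L$. Each $w_{ig}$ is a probability vector and $|L|=2q$, so the average of $1-q\,w_{igk}$ is at least $1/2$. Therefore $\sum_{i\in C}\bar y_i\le17K+4+2q\le18K$.

Finally, $f_k\le1$ gives $\sum_k\pi_{kg}\le(1-\varepsilon)+\varepsilon=1$.
\end{proof}

\begin{lemma}\label{lem:fair}
The marginals $\pi$ are $(1-\varepsilon)$-PROP and $(48eZ/\varepsilon)$-PF with respect to $s$.
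\end{lemma}

\begin{proof}
The first claim holds because $\pi_k\ge(1-\varepsilon)\alpha_k\one$. By Lemmas~\ref{lem:choice} and~\ref{lem:mult}, every agent with $v_k(s)\ne0$ has $v_k(s)\cdot\pi_k\ge\varepsilon\alpha_k/(4eZ\lambda_k)>0$. So for every $\pi^*\in\cF$,
\[
\sum_{k:\,v_k(s)\ne0}\alpha_k\frac{v_k(s)\cdot\pi^*_k}{v_k(s)\cdot\pi_k}\le\frac{4eZ}\varepsilon\sum_{k,g}\beta_{kg}\pi^*_{kg}\le\frac{4eZ}\varepsilon\sum_g\max_k\beta_{kg}\le\frac{48eZ}\varepsilon .
\]
The last step uses Lemmas~\ref{lem:kkt} and~\ref{lem:exist}.
\end{proof}

Lemma~\ref{lem:feasible} shows that the mechanism is well defined at every report vector. The rounding preserves marginals, so Lemmas~\ref{lem:choice} and~\ref{lem:fair} give parts (1) and (2) of Theorem~\ref{thm:main}. Theorem~\ref{thm:round} then gives part (3), which completes the proof.

\subsection{Discussion on Mechanism~\ref{alg:main}}

By Observation~\ref{obs:pf}, for constant $\varepsilon$ the lottery is within $O(\log^2n)$ of the optimal Nash social welfare, of Pareto optimality, and of the core condition stated there. The benchmark knows all the signals and faces no incentive constraints. If the goods are divisible, the rounding step can be omitted, and the mechanism is deterministic.

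The two logarithms have different sources. The first is the elasticity $q$ of the demand. It must be large enough that $n$ low bidders cannot absorb a good (Lemma~\ref{lem:tariff}(a)), and the contraction in Lemma~\ref{lem:exist} then limits the royalty rate to $O(1/q)$. The second is the number of budget classes in Lemma~\ref{lem:feasible}. We have not optimized the constant. The proof gives $\rho\le10^8\,q(q+2)/\varepsilon$, so the improvement over the equal split is asymptotic.

The mechanism evaluates the functions $v_{ig}$ a total of $O(n^3m)$ times. Each royalty market is the limit of an iteration that solves one convex program per step and halves the error. We treat the resulting real numbers as exact and do not analyze bit complexity.

\section{Impossibilities}\label{sec:imp}

Theorem~\ref{thm:main} assumes SOS, discards goods, relaxes proportionality, and aggregates over the agents when it compares with the competitive outcome. We show that each of these four features is needed. Throughout this section the entitlements are equal. The \emph{ratio} of a mechanism on an instance is the least $\rho$ such that $\NSW(s,\pi(s))\ge\NSW(s,\pi^*)/\rho$ for all $s\in S$ and $\pi^*\in\cF$. By Observation~\ref{obs:pf}, a lower bound on the ratio is also a lower bound for proportional fairness. The equal split is truthful and has ratio at most $n$.

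The first result parallels a known lower bound for auctions \citep{EFFG18}.

\begin{proposition}\label{prop:nosos}
For every $n$ there is an additive instance with values in $\{0,1\}$, satisfying the monotonicity in Definition~\ref{def:sos} but not required to be submodular, on which every truthful mechanism has ratio at least $n$, even with disposal.
\end{proposition}

\begin{proof}
Let $M=\Z_n$, and let the non-null signals of each agent be the elements of $\Z_n\times\Z_2$. If some signal is null, all values are $0$. Otherwise let $(a,t)$ be the sum of the signals, with $t\in\{0,1\}$. Agent $i$ values good $a+ti$ at $1$ and every other good at $0$. Write $U_i(s)=v_i(s)\cdot\pi_i(s)$.

When $t=0$ all agents want the same good, so $\sum_iU_i(s)\le1$. Adding $(-i,1)$ to the signal of agent $i$ is a bijection from the vectors with $t=0$ to those with $t=1$, and it does not change the good that she wants. By truthfulness, the average of $U_i$ over the vectors with $t=1$ is at most its average over those with $t=0$. So some vector with $t=1$ has $\sum_iU_i(s)\le1$, and hence Nash social welfare at most $1/n$. At this vector the agents want distinct goods, and the optimum is $1$.
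\end{proof}

Next, we show that in the no-disposal setting of \citep{BELR23}, lotteries alone do not improve on the equal split. The argument is in the spirit of the rigidity theorem of \citep{JMMZ06}.

\begin{theorem}\label{thm:nodisposal}
For every $n$ and every $m>n^2$, there is an additive SOS instance with $m$ goods on which every truthful mechanism that always allocates all goods has ratio at least $n(1-n^2/m)$.
\end{theorem}

\begin{proof}
Let $\mathbb G=(\R/\Z)^{N\times M}$, identified with $[0,1)^{N\times M}$. A non-null signal of agent $i$ is a pair $(z_i,\kappa_i)\in\R^M_{\ge0}\times\mathbb G$. For a null signal, put $z_i=0$. If the number $t$ of non-null signals is less than $n$, let $v_{ig}=z_{ig}+t$. If $t=n$, let $\omega=\sum_j\kappa_j\in\mathbb G$, and let the valuation of agent $i$ be
\[
V_i(z,\omega)=z_i+(n-1)\one+\omega_i .
\]
Each additional non-null signal adds $1$ to a value, except the $n$th, which adds a number in $[0,1)$. So the instance is SOS. Consider a truthful mechanism that allocates all goods and has finite ratio $\rho$.

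We first average out the keys $\kappa_j$. Every abelian group has a translation-invariant mean on its bounded real functions, that is, a positive linear functional that maps the constant $1$ to $1$ \citep{vN29}. Fix such a mean on $\{\kappa\in\mathbb G^N:\sum_j\kappa_j=0\}$. By invariance, it defines a mean on every coset of this group. Let $\bar\pi(z,\omega)$ be the mean of the mechanism's marginals over the key vectors with sum $\omega$. Then $\sum_i\bar\pi_i=\one$.

Agent $i$ can change the sum from $\omega$ to any $\omega'$ by adding $\omega'-\omega$ to her key. Averaging her incentive constraints therefore gives
\[
V_i(z,\omega)\cdot\bar\pi_i(z,\omega)\ge V_i(z,\omega)\cdot\bar\pi_i\big((z'_i,z_{-i}),\omega'\big)\qquad\text{for all }z'_i,\ \omega'.
\]
Define the finite convex function $h_i(u;z_{-i})=\sup_{z'_i,\omega'}u\cdot\bar\pi_i((z'_i,z_{-i}),\omega')$ of $u\in\R^M$. At $u=V_i(z,\omega)$ the vector $\bar\pi_i(z,\omega)$ attains the supremum, so it is a subgradient there.

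Fix $z$ and $i$. Convex functions are differentiable almost everywhere. So for each $k\ne i$ we can fix $\omega_k\in(0,1)^M$ such that $h_k(\cdot\,;z_{-k})$ is differentiable at $V_k(z,\omega)$. Then $\bar\pi_k(z,\omega)$ equals the gradient at this point, and does not depend on $\omega_i$. Since all goods are allocated, $\bar\pi_i(z,\omega)$ does not depend on $\omega_i$ either. Hence $h_i(\cdot\,;z_{-i})$ is linear on the open cube $z_i+(n-1)\one+(0,1)^M$. As $z_i$ varies, these cubes cover the connected set $(n-1,\infty)^M$, so the gradient of $h_i(\cdot\,;z_{-i})$ is constant on that set. From now on, let all entries of $\omega$ be $1/2$. We have shown that $\bar\pi_i(z,\omega)$ does not depend on $z_i$.

Draw goods $g_1,\dots,g_n$ independently and uniformly. Let $z_i$ equal $\Lambda>0$ on $g_i$ and $0$ elsewhere. Since $\bar\pi_i$ is independent of $g_i$,
\[
\mathbb E\sum_i\bar\pi_{ig_i}=\frac1m\,\mathbb E\sum_{i,g}\bar\pi_{ig}=1 .
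\]
The goods $g_i$ are distinct with probability at least $1-n^2/m$. So for some distinct choice, $\sum_i\bar\pi_{ig_i}\le(1-n^2/m)^{-1}$. For this choice and all keys, the optimal Nash social welfare is at least $\Lambda$. By the AM--GM inequality, the mechanism's total value is then at least $n\Lambda/\rho$. Taking the mean over the keys,
\[
\frac{n\Lambda}\rho\le\sum_iV_i(z,\omega)\cdot\bar\pi_i(z,\omega)\le\frac\Lambda{1-n^2/m}+nm .
\]
Letting $\Lambda\to\infty$ gives $\rho\ge n(1-n^2/m)$.
\end{proof}

The last two results use only binary signals, with $0$ as the null signal, and values that are affine in the signals with nonnegative coefficients. Such instances are SOS. We write $s^j$ for the vector in which only agent $j$ has signal $1$.

\begin{proposition}\label{prop:eps}
For every $n$, $\varepsilon\in[0,1]$ and $\gamma>0$, there is an additive SOS instance on which every truthful mechanism that is $(1-\varepsilon)$-PROP at all signal vectors has ratio at least $\big(\varepsilon+\frac{1-\varepsilon}n+\gamma\big)^{-1}$.
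\end{proposition}

\begin{proof}
Let $M=N$ and $\Lambda=n/\gamma$. Put $v_{ii}(s)=1+\Lambda s_i$, and $v_{ig}(s)=\Lambda s_g$ for $g\ne i$. At $s^j$, each agent $i\ne j$ needs $\Lambda\pi_{ij}+1\ge(1-\varepsilon)\Lambda/n$. Hence
\[
\pi_{jj}(s^j)\le1-(n-1)\Big(\frac{1-\varepsilon}n-\frac1\Lambda\Big)\le\varepsilon+\frac{1-\varepsilon}n+\gamma .
\]
At $s^j$, agent $j$ values only good $j$, so truthfulness gives $\pi_{jj}(0)\le\pi_{jj}(s^j)$. At $s=0$, each agent $j$ has expected value $\pi_{jj}(0)$, while the optimal Nash social welfare is $1$.
\end{proof}

Thus exact proportionality forces the ratio $n$ in the worst case, and for $\varepsilon\ge1/n$ the bound of Theorem~\ref{thm:main} is optimal up to $O(\log^2n)$.

\begin{proposition}\label{prop:peragent}
For every $n$ there is an additive SOS instance on which every truthful mechanism, at some signal vector, gives some agent at most a $1/n$ fraction of her value in the allocation of maximum Nash social welfare.
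\end{proposition}

\begin{proof}
Let $M=\{0,1,\dots,n\}$. Agent $i$ values good $0$ at $1$, good $i$ at $\sum_{j\ne i}s_j$, and all other goods at $0$. At $s=0$ everyone values only good $0$, and some agent $j$ has $\pi_{j0}(0)\le1/n$. Truthfulness at $s=0$ gives $\pi_{j0}(s^j)\le1/n$. At $s^j$ she still values only good $0$, so her expected value is at most $1/n$.

At $s^j$ the total value of any allocation is at most $n$. Giving good $0$ to $j$ and good $i$ to each $i\ne j$ yields value $1$ for everyone. By the AM--GM inequality, agent $j$ therefore has value $1$ at every optimum.
\end{proof}

\section{Future Directions}

We showed that, for additive SOS valuations, lotteries and disposal suffice to approximate the competitive outcome within a polylogarithmic factor, with no money and no guessing. The main question we leave open is whether $O(\log^2n)$ can be replaced by a constant. For fixed $\varepsilon$, we have no lower bound that grows with $n$.

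It would also be useful to enlarge the class of valuations. Submodularity over signals enters only through Lemma~\ref{lem:attr}, and we do not know whether the self-bounding valuations of \citep{EFGMM23} admit a similar attribution. Additivity over goods is used throughout, and valuations that are XOS over goods appear to need new ideas. Finally, our guarantees concern the truthful equilibrium and hold for realized allocations only up to one good. They say nothing about other equilibria, and they do not give envy-freeness up to one good or a fraction of the maximin share.

\end{document}
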